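# On the Cost of Hiding the Order of a Stream in Private Spectral Low-rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The rows of a sensitive $n\times n$ matrix $A$ arrive one at a time, and we want a $k$-dimensional subspace onto which $A$ projects with spectral error at most $\gamma\sigma_{k+1}(A)+\zeta$. Upadhyay (2016) defines differential privacy for such problems through the matrix that a stream forms. An algorithm that is private in this sense must hide the order in which the rows arrived. We show that this requirement alone is expensive.

Let $\varepsilon\le1$, $\delta\le n^{-1/2}$, $k\le n/2$, $1\le\gamma\le n^{1/4}$ and $\zeta\le\mathrm{poly}(n)$, and let the entries have a sufficiently large multiple of $\log n$ bits. A randomized algorithm whose outputs on different orders are $(\varepsilon,\delta)$-indistinguishable needs $\Omega(n^2/\gamma^4)$ bits in one pass, and $n^2/O(p\gamma^2)^{2p+1}$ bits in $p$ passes. When privacy is defined through $A^{\mathsf T}A$, the latter bound improves to $n^2/O(p\gamma^2)^{2p}$.

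For constant $p$ and $k$, private subspace iteration with an uncharged secret random tape matches the first and third bounds, up to logarithmic factors and an additive near-linear term. It is within a further factor $\gamma^2$ of the second.

For $k=1$, $\gamma=\log^2 n$ and additive error $\sqrt n\log^3n$, on matrices with entries at most $n^3$, one pass and $O(n\log^2n)$ bits suffice to protect the values in the stream. If the order must be protected too, one pass needs $\widetilde\Omega(n^2)$ bits, and near-linear space takes $\Theta(\log n/\log\log n)$ passes.

## 1 Introduction

Spectral methods for clustering, recommendation and dimension reduction need the leading singular vectors of a data matrix, which is often both large and sensitive. Upadhyay [U16] asked whether a spectral-norm low-rank factorization can be computed privately, in small space, from a stream of updates. His algorithms are linear sketches, and he notes that streams of whole rows are easier than general turnstile streams.

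Without privacy, row streams have since turned out to be far easier. Price and Xun [PX24] showed that a variant of Oja's algorithm approximates the top singular vector in one pass and near-linear space, in any order of arrival, once the ratio of the top two singular values is logarithmic. Linear sketches, and all other mergeable summaries, need nearly quadratic space for this task.

The output of Oja's algorithm depends on the order of the rows. Under the definition in [U16], however, streams are neighbors whenever the matrices they form are neighbors. In particular, two orders of one matrix are neighbors. The same holds under the usual view of a database as a multiset [DR14]. This is a meaningful protection, since arrival times can be sensitive and an upstream system may have sorted the records by a sensitive attribute. It leads to two questions.

> **(i)** In a stream with no deletions, does privacy in this sense require more memory than non-private computation?
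>
> **(ii)** If it does, how many passes does it take to return to near-linear memory?

We answer both. The memory rises from near-linear to near-quadratic. For approximation factors that are at least logarithmic, returning to near-linear memory takes as many passes as the power method, up to a constant factor. Our lower bounds assume nothing about how the algorithm works, and only its final output has to be private.

### 1.1 Formal Problem Description

The input is $A\in\mathbb R^{n\times n}$. Its entries are multiples of $2^{-b}$ of magnitude at most $2^b$. A *row stream* lists each pair $(i,\text{row }i)$ once, in an arbitrary order.

A $p$-pass algorithm reads the same stream $p$ times. It uses $S$ bits if its state between rows is an $S$-bit string. Its transitions may depend arbitrarily on the current row, the position in the stream, and a secret read-only random tape that is not charged to $S$. The output is a function of the final state and the tape.

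Write $\Delta_k(A)=\sigma_{k+1}(A)$ for the best spectral error of a rank-$k$ approximation.

**Problem 1** ($(\gamma,\zeta,k)$-subspace approximation). Output $V\in\mathbb R^{n\times k}$ with orthonormal columns such that, for every stream,
$$\Pr\big[\|A-AVV^{\mathsf T}\|_2\le\gamma\Delta_k(A)+\zeta\big]\ge2/3 .$$

**Definition 1.** Random variables $f,f'$ are *$(\varepsilon,\delta)$-close* if $\Pr[f\in E]\le e^\varepsilon\Pr[f'\in E]+\delta$ for every event $E$, and the same holds with $f$ and $f'$ exchanged. An algorithm is *$(\varepsilon,\delta)$-differentially private* if its outputs on any two neighboring streams are $(\varepsilon,\delta)$-close.

**Granularity of Privacy.** We use four neighbor relations on streams that form matrices $A$ and $A'$.

| Relation | Condition on the matrices | Condition on the orders |
|---|---|---|
| $\mathsf{Priv}_{\rm seq}$ | $\lVert A-A'\rVert_F\le1$ | the same order |
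| $\mathsf{Priv}_{1}$ | $\lVert A-A'\rVert_F\le1$ | none |
| $\mathsf{Priv}_{\rm cov}$ | $\lVert A^{\mathsf T}A-A'^{\mathsf T}A'\rVert_F\le1$ | none |
| $\mathsf{Priv}_{\rm ord}$ | $A=A'$ | none |

$\mathsf{Priv}_1$ is the relation of [U16]. $\mathsf{Priv}_{\rm cov}$ is that relation applied to the covariance matrix, to which each row adds a rank-one term. The mechanism of Dwork et al. [DTTZ14] is private under it.

Privacy under either of these two relations implies privacy under $\mathsf{Priv}_{\rm ord}$, which protects the order and nothing else.

### 1.2 Contributions of This Paper

Throughout, $C$ denotes a sufficiently large absolute constant. Our lower bounds assume
$$n\ge C,\quad 1\le k\le \frac n2,\quad 1\le\gamma\le n^{1/4},\quad \varepsilon\le1,\quad \delta\le n^{-1/2},\quad b\ge C\log\big(n(1+\zeta)\big). \tag{$\star$}$$
The additive error $\zeta\ge0$ is otherwise unrestricted.

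**Lower Bounds.** Our main result is the following.

**Theorem 2** (Theorems 11 and 13, and Lemma 12). *Assume $(\star)$. An $(\varepsilon,\delta)$-differentially private $p$-pass algorithm for Problem 1 uses $S\ge n/C$ bits. Moreover:*

1. *Under $\mathsf{Priv}_{\rm ord}$, if $p=1$, then $S\ge n^2/(C\gamma^4)$.*
2. *Under $\mathsf{Priv}_{\rm ord}$, for every $p$, we have $S\ge n^2/(Cp\gamma^2)^{2p+1}$.*
3. *Under $\mathsf{Priv}_{\rm cov}$, for every $p$, we have $S\ge n^2/(Cp\gamma^2)^{2p}$.*

The hard input in part 2 is a sample from the spiked covariance model. The two orders that we compare there are chosen independently of the data.

**Upper Bounds.** Subspace iteration on a perturbed matrix shows that Theorem 2 is close to optimal.

**Theorem 3** (informal statement of Theorem 17). *For $\varepsilon,\delta\in(0,1)$, Problem 1 has private $p$-pass algorithms that use $\widetilde O(p(nk+n^2/\gamma^{4p}))$ bits. The additive error is $\widetilde O(\gamma\sqrt n/\varepsilon)$ under $\mathsf{Priv}_1$ and $\widetilde O(\gamma n^{1/4}/\sqrt\varepsilon)$ under $\mathsf{Priv}_{\rm cov}$.*

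Here $\widetilde O$ hides factors polynomial in $b$ and $\log(n/\varepsilon\delta)$.

**Remark 1.** For constant $p$ and $k$, parts 1 and 3 of Theorem 2 are therefore tight up to logarithmic factors and the additive term $n$. Part 2 leaves a factor $\gamma^2$ when $p\ge2$, which we have not closed. For $p\ge2$ our algorithms reread their noise from the random tape, as the lower bounds also allow.

### 1.3 Applications of Our Results

**Hiding Values Versus Hiding Order.** Comparing $\mathsf{Priv}_{\rm seq}$ with $\mathsf{Priv}_1$ isolates the cost of the order.

**Corollary 4.** *Let $k=1$, $\gamma=\log^2n$, $\zeta=\sqrt n\log^3n$, $\varepsilon=1/2$, $\delta=n^{-3}$ and $b=\lceil C\log n\rceil$. Consider matrices with entries of magnitude at most $n^3$, for large $n$.*

1. *Under $\mathsf{Priv}_{\rm seq}$, one pass and $O(n\log^2n)$ bits suffice.*
2. *Under $\mathsf{Priv}_1$, one pass requires $\Omega(n^2/\log^8n)$ bits.*
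3. *Under $\mathsf{Priv}_1$, for each constant $\beta>0$, space $n^{2-\beta}$ requires $\Omega(\log n/\log\log n)$ passes. With $O(\log n/\log\log n)$ passes, $O(n\log^2n)$ bits suffice.*

**Low-rank Factorization.** Every rank-$k$ factorization satisfies $\|A-AVV^{\mathsf T}\|_2\le\|A-U\Sigma V^{\mathsf T}\|_2$, and a row can be delivered as turnstile updates. So Theorem 2 applies to the factorization problem of [U16], even without deletions.

In particular, the near-linear one-pass space bound claimed there under $\mathsf{Priv}_1$ cannot hold with words of polylogarithmic length. For linear sketches, this already follows from [PX24, Theorem 1.3]. One step of the argument in [U16] takes a Johnson–Lindenstrauss matrix to have spectral norm close to $1$, whereas a $v\times m$ such matrix has norm $\Omega(\sqrt{m/v})$. We use the problem and the definitions of that paper, but none of its theorems.

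**Databases as Multisets.** Suppose an algorithm accepts streams of rows of norm at most $1$, is private as a function of the multiset of rows, and has additive error $\zeta$ regardless of the number of rows. Feed it each row $a$ of our input as $4^j$ copies of $2^{-j}a$, for a suitable $j=O(b)$. This preserves $A^{\mathsf T}A$ and gives an algorithm that is private under $\mathsf{Priv}_{\rm ord}$. Hence parts 1 and 2 of Theorem 2 also hold for row-level privacy on multisets.

### 1.4 Technical Overview

Both lower bounds produce a test vector with two properties. Accuracy forces the output to correlate with it. In one particular order, limited memory prevents this correlation. The correlation then distinguishes the two orders.

**One pass.** Plant $q\approx\gamma^2$ noisy copies of a vector $v$ among $d\approx n$ random rows. A fingerprinting identity shows that an accurate output has inner product about $\sqrt d/q$ with the noise of a typical copy. Now present that copy among all the random rows, and the other copies afterwards. The memory retains only $S/d$ bits about it, so $S/d\gtrsim d/q^2$.

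**Many passes.** A second pass defeats this instance, because the planted rows can then be recognized and averaged. We turn to
$$X=\theta uv^{\mathsf T}+Z,$$
with $u,v,Z$ Gaussian. The output depends on $X$ only, and not on how $X$ splits into signal and noise. Repeated integration by parts turns this into a recurrence. Correlation with $v$ forces correlation with $Z^{\mathsf T}u$, and then with orthogonalized versions of $Z^{\mathsf T}Zv$, $Z^{\mathsf T}ZZ^{\mathsf T}u$, and so on. Each step loses a factor $O(\gamma)$.

So any estimator with constant accuracy depends on high-order terms in the perturbation series of the top singular vector. It cannot avoid them by aiming at some other function of the data.

Splitting the rows and columns into random layers extracts from such a term a chain $M_1M_2\cdots M_p\,y_{p+1}$, whose factors lie in different blocks of the stream. We present the blocks in the order $1,\dots,p+1$. The chain is evaluated from the right, so a pass advances it by only one factor.

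We prove that $p$ passes cannot obtain even a weak correlation with the end of the chain. The correlations that matter can be as small as about $d^{-1/2}$, while the algorithm may know many bits about each intermediate vector. We therefore measure its knowledge in transportation distance instead of total variation.

### 1.5 Comparison with Previous Works

The closest result is the lower bound of Price and Xun [PX24] for mergeable summaries. It is $\Omega(n^2/R^2)$ for eigenvalue ratio $R$, which corresponds to $\gamma^2$. Part 1 of Theorem 2 obtains the same bound from a condition on the output distribution alone. Its instance is a noisy variant of theirs, and we reuse their idea of averaging information over a hidden planted row. We know of no earlier counterpart of parts 2 and 3.

| Requirement | Passes | Lower bound | Upper bound |
|---|---|---|---|
| None [PX24], or $\mathsf{Priv}_{\rm seq}$, for $k=1$ and $\gamma\ge C\log n$ | $1$ | $n$ | $n$ |
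| Mergeable summary [PX24] | $1$ | $n^2/\gamma^4$ | $n^2/\gamma^4$ |
| $\mathsf{Priv}_{\rm ord}$ or $\mathsf{Priv}_1$ | $1$ | $n^2/\gamma^4$ | $n^2/\gamma^4$ |
| $\mathsf{Priv}_{\rm ord}$ or $\mathsf{Priv}_1$ | $p\ge2$ | $n^2/\gamma^{4p+2}$ | $n^2/\gamma^{4p}$ |
| $\mathsf{Priv}_{\rm cov}$ | $p\ge1$ | $n^2/\gamma^{4p}$ | $n^2/\gamma^{4p}$ |

*Table 1: Space for constant $p$ and $k$, omitting logarithmic factors and additive terms $n$. The first row assumes entries at most $n^3$.*

Dinur et al. [DSWZ23] separated private from non-private space under cryptographic assumptions. Epasto, Lyu and Manurangsi [ELM26] gave unconditional separations for user-level privacy under continual release. Both works use fingerprinting. Our separation is unconditional, concerns a single release of a principal component, and extends to the number of passes. It relies on neighbors that may differ in order. We claim no separation for neighbors that differ only at one position of a fixed sequence.

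### 1.6 Related Works

Lower bounds for spectral problems are known for linear sketches [LW16], matrix–vector queries [SER18, BN23] and adaptive linear measurements [KW23]. These results restrict access to the matrix, and they do not apply to general algorithms on row streams.

Feldman et al. [FMSSS] relate streaming computation of symmetric functions to distributed computation. Their simulation requires a total function with a unique output. History independence [NT01] asks the memory representation itself to hide the order. Casacuberta et al. [CSVW22] showed that dependence on order yields attacks on implementations of differential privacy.

We draw on several known techniques:

- Fingerprinting lower bounds are from [BUV14, DSSUV15]. We use them in the score-function form of [CWZ21].
- Polynomials indexed by self-avoiding walks are standard in planted problems [HS17]. Our random layers are color coding [AYZ95].
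- The round structure of our communication problem is that of pointer chasing [NW93, GM08].
- Our algorithms combine subspace iteration [HMT11, G15] with Gaussian perturbation [DTTZ14].

## 2 Notations and Known Results Used in This Paper

We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix. A Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. Mutual information $I(\cdot\,;\cdot)$ is measured in nats, so an $S$-bit string has entropy at most $S$.

Integrating Definition 1 over level sets shows that, for $(\varepsilon,\delta)$-close $f,f'$ and $0\le\varphi\le a$,
$$\mathbb E\,\varphi(f)\le e^\varepsilon\,\mathbb E\,\varphi(f')+\delta a. \tag{1}$$

**Fact 5** (see [V18]). An $a\times a'$ Gaussian matrix has spectral norm at most $\sqrt a+\sqrt{a'}+s$, except with probability $e^{-s^2/2}$. A Gaussian vector $g\in\mathbb R^a$ has norm at most $\sqrt a+s$, except with the same probability. Also, $\|g\|/\sqrt a\to1$ in probability.

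**Fact 6.** If $z$ is a Gaussian vector and $f$ is a random unit vector, then $\mathbb E\langle f,z\rangle^2\le4I(z;f)+2$.

This is the Donsker–Varadhan inequality applied to $\langle f,z\rangle^2/4$, whose exponential has mean $\sqrt2$ when $f$ and $z$ are independent.

**Fact 7** (Talagrand [T96]). Let $g$ be a Gaussian vector and $\tau$ a discrete random variable. From $(g,\tau)$ and fresh randomness one can generate a Gaussian vector $\tilde g$, independent of $\tau$, with $\mathbb E\|g-\tilde g\|^2\le2I(g;\tau)$.

This is the Gaussian transportation inequality $W_2^2\le2\,\mathrm{KL}$, applied to the law of $g$ given each value of $\tau$.

**Fact 8.** The monic Hermite polynomials satisfy $\mathrm{He}_{m+1}(x)=x\,\mathrm{He}_m(x)-\mathrm{He}_m'(x)$. They are orthogonal under $\mathcal N(0,1)$, and $\mathbb E\,\mathrm{He}_m^2=m!$.

**Fact 9** (Gaussian mechanism [DR14, Theorem A.1]). Let $\varepsilon,\delta\in(0,1)$. Adding independent Gaussian noise of standard deviation greater than $\sqrt{2\ln(1.25/\delta)}/\varepsilon$ to each coordinate of a function of $\ell_2$-sensitivity $1$ is $(\varepsilon,\delta)$-differentially private.

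**Theorem 10** (Price and Xun [PX24, Theorem 1.2], for square matrices). *Let $b>2\log n$. There is a one-pass algorithm for row streams with $b$-bit entries that uses $O(b^2n)$ bits and has the following guarantee. If $R=\sigma_1^2/\sigma_2^2\ge C\log^2n$, then with high probability it outputs a unit vector whose angle to the top right singular vector has squared sine $O((\log n)/R+n^{-9})$.*

## 3 A Tight Lower Bound for One Pass

**Theorem 11.** *Assume $(\star)$. A one-pass algorithm for Problem 1 that is $(\varepsilon,\delta)$-differentially private under $\mathsf{Priv}_{\rm ord}$ uses at least $n^2/(C\gamma^4)$ bits.*

Put $d=\lfloor n/4\rfloor$, so that $\gamma\le2d^{1/4}$. We first dispose of the rank, the additive error and the finite precision. The next section uses this reduction as well.

**Lemma 12.** *Assume $(\star)$. A $p$-pass, $S$-bit algorithm for Problem 1 yields a $p$-pass, $S$-bit algorithm $\mathcal B$ with the following properties. It reads the rows of a real matrix $X$ with $d$ columns and at most $2d$ rows, and it outputs a unit vector $f\in\mathbb R^d$.*

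1. *Suppose that $X=\xi v^{\mathsf T}+W$, where $\|W\|_2\le3\sqrt d$, $\|\xi\|\|v\|\ge90\gamma\sqrt d$ and $\|X\|_2\le d$. Then, in every order, $\langle f,v\rangle^2\ge0.97\|v\|^2$ with probability at least $2/3$.*
2. *If the algorithm is private under $\mathsf{Priv}_{\rm ord}$, the outputs of $\mathcal B$ on two orders of $X$ are $(\varepsilon,\delta)$-close.*
3. *If it is private under $\mathsf{Priv}_{\rm cov}$, the outputs on any orders of $X$ and $OX$ are $(\varepsilon,\delta)$-close whenever $O$ is orthogonal and $\|X\|_2\le d$.*

*Furthermore, $S\ge d/10$.*

*Proof.* Let $K=1+\zeta$ and $\Lambda=\lceil50\gamma K\sqrt{dk}\rceil$. Form $\hat X$ by clipping the entries of $X$ to $[-d,d]$, multiplying by $K$, and rounding to multiples of $2^{-b}$. Let $A$ be $\operatorname{diag}(\Lambda I_{k-1},\hat X)$, padded with zeros to size $n\times n$.

In each pass, $\mathcal B$ feeds the given algorithm the fixed rows and then the rows of $\hat X$ as they arrive. Let $\Pi=VV^{\mathsf T}$, and let $\Pi'$ be its principal block on the columns of $\hat X$. The output $f$ is a top eigenvector of $\Pi'$.

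Part 2 is immediate. For part 3, no clipping occurs, and the two covariance matrices agree before rounding. After rounding they differ by $O(Kd^32^{-b})\le1$ in Frobenius norm.

For part 1, write $\hat X=K(\xi v^{\mathsf T}+W')$ with $\|W'\|_2\le4\sqrt d$. Then $\Delta_k(A)\le4K\sqrt d$. So with probability at least $2/3$,
$$\|A(I-\Pi)\|_2\le5\gamma K\sqrt d .$$
Applied to the first $k-1$ rows, this gives $\Pi_{ii}\ge1-0.01/k$ for $i<k$. Hence $\operatorname{tr}\Pi'\le1.01$.

Let $\bar v=v/\|v\|$, viewed in $\mathbb R^n$. Applied to the combination $\xi/\|\xi\|$ of the rows of $\hat X$, the same bound gives
$$\|(I-\Pi)\bar v\|\le\frac{(5\gamma+4)\sqrt d}{\|\xi\|\|v\|}\le0.1 .$$
Thus $\bar v^{\mathsf T}\Pi'\bar v\ge0.99$. The top eigenvalue of $\Pi'$ lies in $[0.99,1]$, and the others are at most $0.02$. It follows that $\langle f,\bar v\rangle^2\ge0.97$.

We record a consequence. If $v$ is Gaussian and the hypotheses of part 1 hold with probability $1-o(1)$, then
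$$\mathbb E\langle f,v\rangle^2\ge d/2. \tag{2}$$
Apply this with $X$ the single row $100\gamma v^{\mathsf T}$. The tape is independent of $v$, so $I(v;f)\le S$. Fact 6 gives $d/2\le4S+2$, and hence $S\ge d/10$. ∎

*Proof of Theorem 11.* Let $q=\lceil(130\gamma)^2\rceil\le d$, and let $T$ be a uniformly random $q$-subset of $[d+q]$. Draw independent Gaussian vectors $v,z_1,\dots,z_{d+q}\in\mathbb R^d$. The rows of $X$ are
$$x_i=\begin{cases}(v+z_i)/\sqrt2,& i\in T,\\ z_i,& i\notin T.\end{cases}$$
Let $f$ be the output of $\mathcal B$ in increasing order of the labels. By Fact 5, the hypotheses of Lemma 12(1) hold with probability $1-o(1)$ for $\xi=\mathbf 1_T/\sqrt2$. So (2) holds.

*Accuracy forces correlation.* Put $P=\mathbb E[ff^{\mathsf T}\mid X]$. Given $(X,T)$, the density of $v$ is proportional to
$$\exp\Big(-\tfrac12\|v\|^2-\tfrac12\sum_{i\in T}\|\sqrt2x_i-v\|^2\Big).$$
Its logarithmic gradient is $\sum_{i\in T}z_i-v$. Integrating by parts against the vector field $v\mapsto Pv$ gives
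$$\mathbb E\Big[v^{\mathsf T}P\Big(\sum_{i\in T}z_i-v\Big)\Big]=-\mathbb E\operatorname{tr}P=-1 .$$
Let $J$ be uniform in $T$. By (2),
$$\mathbb E\big[\langle f,v\rangle\langle f,z_J\rangle\big]\ge\frac{d/2-1}{q}. \tag{3}$$

*Another order prevents it.* Let $R=([d+q]\setminus T)\cup\{J\}$. Let $f'$ be the output when the rows in $R$ come first and the others follow, each part in increasing order. Fix the tape, and let $\mu$ be the state after the rows in $R$.

Given $R$, the index $J$ is uniform in $R$. Given $(R,J)$, the $d+1$ rows in $R$ are independent Gaussian vectors. So $J$ is independent of these rows given $R$, and
$$I(x_J;\mu\mid R,J)\le\frac{I\big((x_i)_{i\in R};\mu\mid R\big)}{d+1}\le\frac Sd .$$

Given $(R,J,x_J)$, the state $\mu$ is independent of $v$. Therefore
$$I(z_J;\mu\mid v,R,J)=I(x_J;\mu\mid v,R,J)\le I(x_J;\mu\mid R,J).$$
The output $f'$ is determined by $(\mu,v,R,J)$ and the independent vectors $z_i$, $i\in T\setminus\{J\}$. Also, $z_J$ is independent of $(v,R,J)$. Hence $I(z_J;f')\le S/d$. Applying Fact 6 and averaging over the tape, we get
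$$\mathbb E\langle f',z_J\rangle^2\le4S/d+2. \tag{4}$$

*Privacy compares the two.* Condition on $T,J,v$ and all the $z_i$, and apply (1) to $\varphi(f)=|\langle f,v\rangle\langle f,z_J\rangle|\le\|v\|\|z_J\|$. By (3), (4) and Cauchy–Schwarz,
$$\frac{d/2-1}{q}\le e\sqrt d\,\sqrt{4S/d+2}+\delta d .$$
Since $\delta d\le\sqrt d$ and $S\ge d/10$, the right side is $O(\sqrt S)$. Thus $S=\Omega(d^2/q^2)=\Omega(n^2/\gamma^4)$. ∎

## 4 Lower Bounds for Many Passes

**Theorem 13.** *Assume $(\star)$. An $(\varepsilon,\delta)$-differentially private $p$-pass algorithm for Problem 1 uses at least $n^2/(Cp\gamma^2)^\ell$ bits, where $\ell=2p+1$ under $\mathsf{Priv}_{\rm ord}$ and $\ell=2p$ under $\mathsf{Priv}_{\rm cov}$.*

The proof has two main lemmas. Lemma 14 shows that an accurate output correlates with a chain of matrix–vector products. Lemma 16 shows that $p$ passes cannot follow the chain.

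Set
$$L=p+1,\qquad \lambda=100\gamma,\qquad \theta=\lambda/\sqrt d .$$
We may assume that
$$d\ge64(\ell+1)^2\,\ell!\,\lambda^{2\ell}. \tag{5}$$
Indeed, the right side is at most $(10^6p\gamma^2)^\ell$, so if (5) fails, the theorem follows from $S\ge d/10$. By (5), $\ell\le\log d$. In particular, $t=\lfloor(d-1)/L\rfloor$ satisfies $t\ge d/(2L)$.

**The first stream.** Draw independent Gaussian $u,v\in\mathbb R^d$ and $Z\in\mathbb R^{d\times d}$, and set
$$X=\theta uv^{\mathsf T}+Z.$$
Let $f$ be the output of $\mathcal B$ on $X$ in increasing order. Fact 5 shows that (2) holds.

**The second stream.** Under $\mathsf{Priv}_{\rm ord}$, put $O=I$. Under $\mathsf{Priv}_{\rm cov}$, let $O$ be an orthogonal matrix, depending only on $u$, with $Ou=\|u\|e_d$. Set $X'=OX$ and $Z'=OZ$.

In both cases $Z'$ is Gaussian and independent of $(u,v)$. In the second case, $X'$ and $Z'$ agree outside row $d$.

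Independently of everything else, choose uniformly random disjoint $t$-sets of rows $R_1,\dots,R_L\subseteq[d-1]$ and of columns $Q_1,\dots,Q_L\subseteq[d]$. Call these the *layers*. Let $f'$ be the output of $\mathcal B$ on $X'$ when the rows arrive as $R_1,\dots,R_p$, followed by all the others.

**The test vector.** Define the $t\times t$ submatrices $G_j=Z'[R_j,Q_j]$ for $j\le L$ and $G_j'=Z'[R_j,Q_{j+1}]$ for $j\le p$. Put
$$y=G_1^{\mathsf T}G_1'\cdots G_p^{\mathsf T}G_p'\,g,\qquad
g=\begin{cases}v|_{Q_L},&\ell=2p,\\ G_L^{\mathsf T}\,u|_{R_L},&\ell=2p+1.\end{cases}$$
We view $y$ as a vector of $\mathbb R^d$ supported on $Q_1$.

### 4.1 Accuracy Forces Correlation with the Chain

**Lemma 14.** *Let $\eta=(2L\lambda^2)^{-\ell/2}$. Then $\mathbb E[\langle f,v\rangle\langle f,y\rangle]\ge\frac14\eta\,t^{\ell/2+1}$.*

*Proof.* Consider the complete bipartite graph on the rows and columns. Each edge $e$ carries an entry $Z_e$. Each vertex $s$ carries a weight $w_s$, equal to $u_s$ for a row and to $v_s$ for a column.

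Let $\mathcal W_j$ be the set of the $d^{j+1}$ walks $\pi=(\pi_0,\dots,\pi_j)$ that start at a column. If $\pi$ traverses each edge $e$ exactly $m_e$ times, put $h_\pi(Z)=\prod_e\mathrm{He}_{m_e}(Z_e)$. For $\mathcal W\subseteq\mathcal W_j$, define
$$Y_{\mathcal W}(Z)=\sum_{\pi\in\mathcal W}h_\pi(Z)\,e_{\pi_0}e_{\pi_j}^{\mathsf T},\qquad
y_{\mathcal W}(Z)=\sum_{\pi\in\mathcal W}h_\pi(Z)\,w_{\pi_j}\,e_{\pi_0}.$$

**Claim 15.** *For every $\mathcal W\subseteq\mathcal W_j$, we have $\mathbb E\|y_{\mathcal W}\|^2=\mathbb E\|Y_{\mathcal W}\|_F^2\le j!\,|\mathcal W|$.*

*Proof of the claim.* The equality holds because $w$ is Gaussian and independent of $Z$. The inequality is clear for $j=0$.

For $j\ge1$, Fact 8 shows that $\mathbb E[h_\pi h_{\pi'}]$ equals $\prod_em_e!$ if the two walks have the same edge multiplicities, and is zero otherwise. A walk that starts at a column is determined by its sequence of edges. So at most $j!/\prod_em_e!$ walks have the same multiplicities as a given $\pi$. Summing over $\pi$ proves the claim. ∎

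*Step 1: a recurrence.* Put $P=\mathbb E[ff^{\mathsf T}\mid X]$, so that $\|P\|_F\le1$. Let
$$c_j=\mathbb E\big[v^{\mathsf T}P\,y_{\mathcal W_j}(Z)\big].$$
Since $y_{\mathcal W_0}=v$, inequality (2) says that $c_0\ge d/2$.

Fix $\pi\in\mathcal W_j$, and let $s=\pi_j$. Below, $r$ ranges over the side of the graph opposite to $s$. Given $X$, the density of $w$ is proportional to
$$\exp\big(-\tfrac12\|X-\theta uv^{\mathsf T}\|_F^2-\tfrac12\|w\|^2\big).$$
Its logarithmic derivative in $w_s$ is $\theta\sum_rZ_{sr}w_r-w_s$. With $X$ fixed, $P$ is constant and $\partial Z_{sr}/\partial w_s=-\theta w_r$.

The function $(Pv)_{\pi_0}h_\pi(Z)$ is then a polynomial in $w$, and the density has Gaussian tails. Integration by parts in $w_s$ gives
$$\mathbb E\Big[(Pv)_{\pi_0}h_\pi\Big(\theta\sum_rZ_{sr}w_r-w_s\Big)\Big]
=\theta\,\mathbb E\Big[(Pv)_{\pi_0}\sum_rw_r\frac{\partial h_\pi}{\partial Z_{sr}}\Big]-\mathbf 1[j\text{ even}]\;\mathbb E[P_{\pi_0s}h_\pi].$$
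By Fact 8, $Z_{sr}h_\pi-\partial h_\pi/\partial Z_{sr}$ is the polynomial of the walk $\pi$ extended to $r$. Summing over $\pi$, we obtain
$$\theta c_{j+1}=c_j-\mathbf 1[j\text{ even}]\;\mathbb E\langle P,Y_{\mathcal W_j}\rangle .$$
By Claim 15, $\theta^j|\mathbb E\langle P,Y_{\mathcal W_j}\rangle|\le\lambda^j\sqrt{j!\,d}$. Hence
$$\theta^\ell c_\ell\ge d/2-\ell\lambda^\ell\sqrt{\ell!\,d}. \tag{6}$$

*Step 2: replacing $Z$ by $Z'$.* We claim that $y_{\mathcal W_\ell}(Z)=y_{\mathcal W_\ell}(Z')$. Only the case $\ell=2p$ needs an argument. In that case $y_{\mathcal W_\ell}=Y_{\mathcal W_\ell}v$.

Each $h_\pi$ differs from the monomial $\prod_eZ_e^{m_e}$ by a polynomial of degree less than $\ell$, and it is orthogonal to all such polynomials. So $Y_{\mathcal W_\ell}$ is the entrywise projection of $(Z^{\mathsf T}Z)^p$, in Gaussian $L^2$, onto the orthogonal complement of the polynomials of degree less than $\ell$.

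For any fixed orthogonal $O$, the substitution $Z\mapsto OZ$ preserves the Gaussian measure, degrees, and $Z^{\mathsf T}Z$. Thus $Y_{\mathcal W_\ell}(OZ)=Y_{\mathcal W_\ell}(Z)$ identically.

*Step 3: discarding repeated vertices.* Let $\mathcal G\subseteq\mathcal W_\ell$ consist of the walks that have distinct vertices and avoid row $d$. A union bound gives $|\mathcal W_\ell\setminus\mathcal G|\le(\ell+1)^2d^\ell$. By Claim 15 and Cauchy–Schwarz,
$$\theta^\ell\,\big|\mathbb E[v^{\mathsf T}P\,y_{\mathcal W_\ell\setminus\mathcal G}(Z')]\big|\le(\ell+1)\lambda^\ell\sqrt{\ell!\,d}.$$
Together with (5) and (6), this gives
$$\mathbb E[v^{\mathsf T}P\,y_{\mathcal G}(Z')]\ge\theta^{-\ell}d/4 .$$

*Step 4: passing to layers.* Call a walk of length $\ell$ *layered* if its vertices lie in $Q_1,R_1,Q_2,R_2,\dots$, in this order. There are $t^{\ell+1}$ layered walks, and all of them belong to $\mathcal G$. They repeat no edge, so their contribution to $y_{\mathcal G}(Z')$ is exactly $y$.

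By symmetry, each walk in $\mathcal G$ is layered with the same probability $t^{\ell+1}/|\mathcal G|\ge(t/d)^{\ell+1}$. The layers are independent of $(u,v,Z,f)$. Therefore
$$\mathbb E[\langle f,v\rangle\langle f,y\rangle]\ge\Big(\frac td\Big)^{\ell+1}\frac{d}{4\theta^\ell}
=\frac{t^{\ell/2+1}}4\Big(\frac{t}{d\lambda^2}\Big)^{\ell/2}\ge\frac{\eta\,t^{\ell/2+1}}4 .\qquad∎$$

### 4.2 The Chain Cannot Be Followed in $p$ Passes

Consider $L=p+1$ players with independent inputs, who run a deterministic protocol of $p$ rounds. In each round, players $1,\dots,L$ in turn write $S$ bits on a shared board.

For $j\le p$, the input of player $j$ includes a Gaussian vector $g_j$, which determines a $t\times t$ matrix $M_j=\phi(g_j)$. We assume the following.

- The map $\phi$ takes values of spectral norm at most $1$, and $\|\phi(x)-\phi(x')\|_F\le\|x-x'\|/\sqrt t$.
- The law of $M_j$ is invariant under left multiplication by orthogonal matrices.
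- The input of player $L$ determines a rotation-invariant vector $y_L\in\mathbb R^t$ with $\|y_L\|\le1$.

Put $y_j=M_jy_{j+1}$ for $j=p,\dots,1$.

**Lemma 16.** *If $f'\in\mathbb R^t$ is determined by the final board and $\|f'\|\le1$, then*
$$\mathbb E\langle f',y_1\rangle^2\le4^L\,\frac{1+pS/t}{t}.$$

*Proof.* Let $\kappa=1+pS/t$. For $2\le j\le L$, let $\tau_j$ be the board just before player $j$ writes in round $L+1-j$. Let $\tau_1$ be the final board.

Call a random $t\times t$ matrix $B$ a *$j$-test* if

- $\|B\|_2\le1$ always,
- $\mathbb E\|B\|_F^2\le\kappa$, and
- $B$ is independent of $y_j$ given $\tau_j$.

Let $\Phi_j$ be the supremum of $(\mathbb E\|By_j\|^2)^{1/2}$ over all $j$-tests. We will show that
$$\Phi_L\le\sqrt{\kappa/t},\qquad \Phi_j\le\sqrt{\kappa/t}+2\Phi_{j+1}\quad(j\le p). \tag{7}$$
This gives $\Phi_1\le2^L\sqrt{\kappa/t}$. The lemma follows because $e_1f'^{\mathsf T}$ is a $1$-test.

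Player $L$ has written nothing on $\tau_L$, so an $L$-test is independent of $y_L$. Since $\mathbb E[y_Ly_L^{\mathsf T}]\preceq I/t$, the first inequality in (7) holds.

Now fix $j\le p$ and a $j$-test $B$. We may assume that $B$ is generated from $\tau_j$ and fresh randomness, as this preserves the joint law of $(B,y_j)$. Write $\tau=\tau_{j+1}$, and let $\Xi$ denote the inputs of all players other than $j$. We use three observations.

**(a)** Given $\tau$, the inputs remain independent. This is because the inputs consistent with a board form a product set.

**(b)** Player $j$ writes nothing between $\tau_{j+1}$ and $\tau_j$. So $\tau_j$ is a function of $(\tau,\Xi)$. Also, $y_{j+1}$ is a function of $\Xi$.

**(c)** Given $\Xi$, the board $\tau$ is determined by at most $p$ messages of player $j$. Since $g_j$ is independent of $\Xi$, we have $I(g_j;\tau)\le I(g_j;\tau\mid\Xi)\le pS$.

Apply Fact 7 to $(g_j,\tau)$ to obtain $\tilde g$. Put
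$$\tilde M=\phi(\tilde g),\qquad D=\tfrac12(M_j-\tilde M).$$
Then $\|D\|_2\le1$. By (c) and the Lipschitz bound, $\mathbb E\|D\|_F^2\le pS/(2t)\le\kappa$. By (a), the pair $(g_j,\tilde g)$ is independent of $\Xi$ given $\tau$. Hence $D$ is a $(j+1)$-test.

Since $\tilde g$ is also independent of $\tau$, it is independent of $(\tau,\Xi)$. By (b), it is independent of $(B,y_{j+1})$. So, given this pair, $\tilde My_{j+1}$ is rotation invariant and has norm at most $1$. This gives
$$\mathbb E\|B\tilde My_{j+1}\|^2\le\kappa/t .$$
Finally, $\|By_j\|\le\|B\tilde My_{j+1}\|+2\|Dy_{j+1}\|$. Taking $L^2$ norms proves (7). ∎

### 4.3 Proof of Theorem 13

*Normalizing the chain.* Let $\operatorname{cl}$ be the Euclidean projection onto the unit ball of the spectral norm. It caps singular values at $1$, is $1$-Lipschitz in Frobenius norm, and commutes with rotations on either side. Define
$$M_j=\operatorname{cl}\Big(\frac{G_j}{3\sqrt t}\Big)^{\mathsf T}\operatorname{cl}\Big(\frac{G_j'}{3\sqrt t}\Big),\qquad
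y_L=\operatorname{cl}\Big(\frac{g}{6\,t^{(\ell-2p+1)/2}}\Big),\qquad y_1=M_1\cdots M_py_L .$$
As a function of $g_j=(G_j,G_j')$, the matrix $M_j$ has Lipschitz constant at most $\sqrt2/(3\sqrt t)$. It has norm at most $1$, and its law is left invariant.

*The second stream is a protocol.* Fix $u$, the layers and the tape. Give player $j\le p$ the rows of $Z'$ in $R_j$, and give player $L$ the remaining rows.

- Under $\mathsf{Priv}_{\rm ord}$, fix $v$ as well. Every player can then form its rows of $X'$. The vector $g=G_L^{\mathsf T}u|_{R_L}$ is rotation invariant and is held by player $L$.
- Under $\mathsf{Priv}_{\rm cov}$, make $v$ part of the input of player $L$. The others do not need it, because $X'=Z'$ outside row $d$. The vector $g=v|_{Q_L}$ is again rotation invariant and held by player $L$.

In both cases the inputs are independent, and the players simulate $\mathcal B$ by writing its state on the board. Apply Lemma 16 to the restriction of $f'$ to $Q_1$, and average over what was fixed. We get
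$$\mathbb E|\langle f',y_1\rangle|\le2^L\sqrt{(1+pS/t)/t}. \tag{8}$$

*Removing the normalization.* Let $\mathcal E$ be the event that

- $\|u\|,\|v\|\le2\sqrt d$ and $\|Z\|_2\le3\sqrt d$,
- all the $G_j$ and $G_j'$ have spectral norm at most $3\sqrt t$, and
- $u|_{R_L}$ and $v|_{Q_L}$ have norm at most $2\sqrt t$.

On $\mathcal E$ we have $\|X\|_2\le(4\lambda+3)\sqrt d\le d$ and $y=6\cdot9^p\,t^{(\ell+1)/2}y_1$.

By Fact 5, $\Pr[\mathcal E^c]\le(2p+6)e^{-t/2}$, where $t=\Omega(d/\log d)$. Distinct layered walks have distinct edge sets, so $\mathbb E\|y\|^2=t^{\ell+1}$. Hölder's inequality now gives
$$\mathbb E\big[\mathbf 1_{\mathcal E^c}\|v\|\|y\|\big]\le t^{(\ell+1)/2}\big(\mathbb E\|v\|^4\cdot\Pr[\mathcal E^c]\big)^{1/4}\le t^{(\ell+1)/2}.$$
Dividing the bound of Lemma 14 by $t^{(\ell+1)/2}$, we obtain
$$\frac{\eta\sqrt t}4\le1+12\cdot9^p\sqrt d\;\mathbb E\big[\mathbf 1_{\mathcal E}|\langle f,y_1\rangle|\big]. \tag{9}$$

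*Applying privacy.* Condition on $u,v,Z$ and the layers. On $\mathcal E$, Lemma 12 shows that $f$ and $f'$ are $(\varepsilon,\delta)$-close. Combining (1), (8) and (9),
$$\frac{\eta\sqrt t}4\le1+12\cdot9^p\sqrt d\,\Big(e\,2^L\sqrt{\frac{1+pS/t}{t}}+\delta\Big).$$
We have $d/t\le2L$, $\delta\sqrt d\le1$ and $S\ge d/10$. So the right side is at most $C_1^{\,p}\sqrt{S/d}$ for an absolute constant $C_1$. Since $\ell\ge2p$,
$$S\ge\frac{d\,t\,\eta^2}{16\,C_1^{2p}}\ge\frac{d^2}{32L\,C_1^{2p}\,(2L\lambda^2)^\ell}\ge\frac{n^2}{(Cp\gamma^2)^\ell}.\qquad∎$$

## 5 Differentially Private Algorithms

Let $\varepsilon,\delta\in(0,1)$ and $\rho=2\sqrt{\ln(3/\delta)}/\varepsilon$. The algorithm is given in Figure 1. Its arithmetic is exact, so rounding errors cannot reveal the order.

> **Initialization.** The tape specifies $N\in\mathbb R^{n\times n}$ with independent $\mathcal N(0,\rho^2)$ entries. Let $\hat N$ be $N$ with entries clipped to magnitude $\rho\sqrt{2\ln(16n^2/\delta)}$ and rounded to multiples of $2^{-2b}$. Define, without storing it,
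> $$H=(A+\hat N)^{\mathsf T}(A+\hat N)\ \text{ under }\mathsf{Priv}_1,\qquad H=A^{\mathsf T}A+\tfrac12(\hat N+\hat N^{\mathsf T})\ \text{ under }\mathsf{Priv}_{\rm cov}.$$
> Let $r=\lceil C(k+n/\gamma^{4p})\rceil$. If $r<n$, let $\Omega$ be a random $n\times r$ sign matrix. Otherwise let $\Omega=I$. Set $Y=\Omega$.
>
> **Each pass.** Replace $Y$ by $HY$, adding up the contributions of the rows exactly.
>
> **Output.** Return the top $k$ left singular vectors $V$ of $Y=H^p\Omega$.

*Figure 1: Private subspace iteration.*

**Theorem 17.** *Let $n\ge C$, $b\ge\log n$, $1\le k<n$ and $\gamma\ge1$. The algorithm in Figure 1 has the following properties.*

1. *It makes $p$ passes and uses $O\big(p(nk+n^2/\gamma^{4p})(b+\log\rho)\big)$ bits.*
2. *It is $(\varepsilon,\delta)$-differentially private under the chosen relation.*
3. *It solves Problem 1 with $\zeta=8\gamma\rho\sqrt n$ under $\mathsf{Priv}_1$, and with $\zeta=\gamma(8\rho\sqrt n)^{1/2}$ under $\mathsf{Priv}_{\rm cov}$.*

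*Proof.* The algorithm stores two $n\times\min(r,n)$ matrices whose entries have $O(p(b+\log\rho))$ bits. This proves part 1.

For part 2, suppose first that the noise is not clipped. Both $A$ and $A^{\mathsf T}A$ lie on the rounding grid. So the output is a function of $\Omega$ and $A+N$ in the first case, and of $\Omega$ and $A^{\mathsf T}A+N$ in the second. This function does not depend on the order. By Fact 9, the output is $(\varepsilon,\delta/2)$-private.

Clipping occurs with probability at most $\delta/8$. It therefore adds at most $(1+e)\delta/8\le\delta/2$ to the second privacy parameter.

For part 3, put $M=H^p$, $s=\sigma_{k+1}(M)$ and $\Pi=VV^{\mathsf T}$. We first show that
$$\|(I-\Pi)M\|_2\le\gamma^{2p}s. \tag{10}$$
This is clear if $\Omega=I$. Otherwise, let $U$ hold the top $k$ right singular vectors of $M$, and let $M_k=MUU^{\mathsf T}$. The singular value bounds for subgaussian matrices [V18, Theorems 4.4.5 and 4.6.1] show that, with probability at least $0.9$,
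$$\sigma_k(U^{\mathsf T}\Omega)\ge\sqrt r/2,\qquad\|\Omega\|_2\le C_2\sqrt n,$$
where $C_2$ is an absolute constant. On this event,
$$\|(I-\Pi)M\Omega\|_2=\sigma_{k+1}(M\Omega)\le\|(M-M_k)\Omega\|_2\le C_2s\sqrt n .$$
So $\|(I-\Pi)M_k\Omega\|_2\le2C_2s\sqrt n$, and hence $\|(I-\Pi)M_k\|_2\le4C_2s\sqrt{n/r}$. Adding $\|M-M_k\|_2=s$ and using the choice of $r$ proves (10).

Let $x$ be a unit vector orthogonal to the columns of $V$. Jensen's inequality and (10) give
$$x^{\mathsf T}Hx\le(x^{\mathsf T}H^{2p}x)^{1/(2p)}=\|Mx\|^{1/p}\le\gamma^2\sigma_{k+1}(H).$$
Except with probability $\delta/8+e^{-n/2}$, we have $\|\hat N\|_2\le\nu:=4\rho\sqrt n$. Weyl's inequality then gives
$$\|Ax\|\le\gamma(\Delta_k(A)+\nu)+\nu\quad\text{under }\mathsf{Priv}_1,$$
$$\|Ax\|^2\le\gamma^2(\Delta_k(A)^2+\nu)+\nu\quad\text{under }\mathsf{Priv}_{\rm cov}.$$
These imply the stated errors. The total failure probability is less than $1/3$. ∎

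*Proof of Corollary 4.* Here $\rho=O(\sqrt{\log n})$.

For part 1, add a row of $\hat N$ to each row as it arrives, and run the algorithm of Theorem 10 on $\hat A=A+\hat N$. Neighbors under $\mathsf{Priv}_{\rm seq}$ have the same order, so the privacy proof above applies. The memory is $O(n\log^2n)$ bits.

With high probability, $\|\hat N\|_2\le4\rho\sqrt n$ and $\sigma_1(\hat A)\le2n^4$. If the gap condition of Theorem 10 holds for $\hat A$, then with high probability the output $f$ satisfies
$$\|\hat A(I-ff^{\mathsf T})\|_2\le O(\sqrt{\log n})\,\sigma_2(\hat A)+O(n^{-9/2})\,\sigma_1(\hat A).$$
If it fails, every unit vector has error at most $\sigma_1(\hat A)=O(\log n)\,\sigma_2(\hat A)$. In both cases, the error for $A$ is
$$O(\log n)\,\Delta_1(A)+O(\sqrt n\log^{3/2}n).$$

For $k=1$, the inputs built in Lemma 12 have entries at most $(1+\zeta)d+1\le n^3$. So Theorems 11 and 13 apply to this class of matrices. Part 2 is Theorem 11.

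For part 3, Theorem 13 gives $(Cp\log^4n)^{2p+1}\ge n^\beta$, which forces $p=\Omega(\log n/\log\log n)$. The matching algorithm is that of Theorem 17 with $p=\lceil\log n/(4\log\gamma)\rceil$. ∎

## References

- [AYZ95] N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.
- [BN23] A. Bakshi, S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CSVW22] S. Casacuberta, M. Shoemate, S. Vadhan, C. Wagaman. Widespread underestimation of sensitivity in differentially private libraries and how to fix it. CCS 2022.
- [CWZ21] T. T. Cai, Y. Wang, L. Zhang. The cost of privacy: optimal rates of convergence for parameter estimation with differential privacy. *Ann. Statist.*, 2021.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
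- [DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [DSWZ23] I. Dinur, U. Stemmer, D. P. Woodruff, S. Zhou. On differential privacy and adaptive data analysis with bounded space. arXiv:2302.05707.
- [DTTZ14] C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. STOC 2014.
- [ELM26] A. Epasto, X. Lyu, P. Manurangsi. Keeping a secret requires a good memory: space lower-bounds for private algorithms. arXiv:2602.12209.
- [FMSSS] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, Z. Svitkina. On the complexity of processing massive, unordered, distributed data. arXiv:cs/0611108.
- [G15] M. Gu. Subspace iteration randomization and singular value problems. *SIAM J. Sci. Comput.*, 2015.
- [GM08] S. Guha, A. McGregor. Tight lower bounds for multi-pass stream computation via pass elimination. ICALP 2008.
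- [HMT11] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- [HS17] S. B. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. FOCS 2017.
- [KW23] P. Kacham, D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.
- [LW16] Y. Li, D. P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. RANDOM 2016.
- [NT01] M. Naor, V. Teague. Anti-persistence: history independent data structures. STOC 2001.
- [NW93] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
- [PX24] E. Price, Z. Xun. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332.
- [SER18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.
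- [T96] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
- [U16] J. Upadhyay. On low-space differentially private low-rank factorization in the spectral norm. arXiv:1611.08954.
- [V18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
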